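# The Price of Model Privacy in Neural Network Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure two-party computation can hide every step of a robustness verifier, but the verdict it delivers may still disclose the model. We determine how much certified radius must be given up to prevent this.

We consider polynomial-time services that read all weights of a ReLU network and return a label with a robustness flag. Wherever CROWN certifies a label at a public radius $\epsilon$, the service must certify that label at radius $\epsilon/\Lambda$. It may change the classifier elsewhere. Privacy asks only that two networks with the same architecture and the same input–output function receive nearly the same answers.

For $\ell_p$ perturbations in dimension $d$, the threshold is $\Lambda=d^{|1/2-1/p|}$. Any fixed factor above it, a service exists whose answers are perfectly simulatable from label queries. Any polynomial factor below it, no private service exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the randomized Exponential Time Hypothesis, this holds even for constant-depth networks. If injective pseudorandom generators exist, every memoryless service in this range leaks $\Omega(1)$ bits per query beyond the entire function, on a suitable family of networks. For $\ell_\infty$ the worst-case price is thus $d^{1/2}$ up to the exponent. It falls to a constant when the first layer is sufficiently narrow and close to a Gaussian matrix.

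## 1 Introduction

Robustness verifiers prove that a network's prediction is constant on a ball around an input. Most scalable verifiers build on linear bound propagation, as in CROWN [Zhang et al., 2018]. They need both the weights and the input, which often belong to different parties.

Song et al. [2026] address this with SecureCROWN, a two-party protocol that reveals only CROWN's final bound. Their security theorem concerns the protocol messages and leaves open what the bound itself discloses. For example, the network $t\sigma(z_1)-t\sigma(z_1)$ with $t>0$ and ReLU $\sigma$ computes zero. Its certified lower bound at the origin is $-t\epsilon/2$. One query therefore reveals a weight that no amount of inference could reveal.

The owner might release only a verdict, add noise, simplify the network, or use another verifier. We ask whether any efficient method can keep CROWN's certificates while disclosing nothing beyond the function the network computes.

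There are two challenges. *(i) Certificates depend on the weights.* A private method must reproduce CROWN's successes without revealing the representation that caused them. *(ii) The service sees the weights.* It can read any feature hidden in the network, so query lower bounds do not show that privacy is impossible.

We resolve both, with matching exponents for every $\ell_p$ norm. Write $\Delta_p=|1/2-1/p|$.

1. **Possibility.** For every fixed $\eta>0$, Gaussian smoothing reproduces all CROWN certificates of all ReLU networks with radius loss $(1+\eta)d^{\Delta_p}$. It needs polynomially many label queries and no retraining (Theorem 6.1). The certificates concern the served, smoothed classifier.
2. **Impossibility.** For every $\gamma>0$, no polynomial-time private service has loss $d^{\Delta_p-\gamma}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 6.3, for $0<\gamma\le\Delta_p$). This is our main result.
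3. **Amount of leakage.** Assuming injective pseudorandom generators, one non-adaptive attack obtains $\Omega(m)$ bits from $m$ answers of every memoryless service with that loss (Theorem 6.4). These bits are independent of the network's function.

The lower bounds use specially constructed networks. They rule out general privacy guarantees and do not assert that a given trained model leaks.

## 2 Related Work

SecureCROWN and the zero-knowledge system PANDA [Zhong et al., 2026] protect the computation of a CROWN certificate and treat the result as permitted output. Cullen et al. [2024] show that published certificates help to find adversarial examples. Labels alone can also expose a model [Carlini et al., 2025]. We study only what certification adds to that exposure.

Our privacy notion adapts the *functional privacy* of Feigenbaum et al. [2006]. The closest lower bounds are those of Halevi et al. [2001] and Beimel et al. [2008] for privately approximating NP-hard problems. We borrow their strategy of moving between equivalent instances. Here the adversary may know the entire function, and the service may change the classifier. Hiding a representation is also the goal of indistinguishability obfuscation [Barak et al., 2012]. Our reduction further draws on encoded NP witnesses [Kumar and Sivakumar, 1999] and computationally hidden triggers [Goldwasser et al., 2022].

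Our positive result uses the smoothing certificate of Cohen et al. [2019]. Weng et al. [2019] previously derived guarantees under random noise from CROWN's affine bounds. Blum et al. [2020], Kumar et al. [2020] and Yang et al. [2020] prove dimension barriers for smoothing, and Ashtiani et al. [2020] study black-box certification. Those barriers restrict how the classifier is accessed. Ours applies to every polynomial-time algorithm with full access to the weights.

## 3 Preliminaries

### 3.1 Local Robustness Verification

Let $f:\mathbb R^d\to\mathbb R^K$ be a fully connected ReLU network with $N$ hidden neurons, $P$ parameters and first weight matrix $W^{(1)}$. Its label is $F(x)=\arg\max_k f_k(x)$, with ties broken by index. Weights and inputs given to algorithms are rational.

Fix $p\in[1,\infty]$, rational or infinite, with dual exponent $p^*$. Put
$$c_p=\max_{\|z\|_p\le1}\|z\|_2=d^{\max(0,\,1/2-1/p)}.$$

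**Linear Bound Propagation.** CROWN computes an interval for each pre-activation, layer by layer. It bounds earlier ReLUs by lines valid on their intervals and substitutes backward to obtain affine bounds in the input. It then *concretizes* each bound using
$$\max_{\|z-x\|_p\le\epsilon}\langle a,z\rangle=\langle a,x\rangle+\epsilon\|a\|_{p^*}.$$
It certifies $y$ if all $K-1$ margins $f_y-f_j$ have positive lower bounds. We allow any valid lines that are exact when the interval does not cross zero. This includes the shared slopes used by Song et al., in exact arithmetic.

Call a query *stable with label $y$* if the margins of $y$ are positive on the ball and each hidden pre-activation is either nonnegative throughout the ball or nonpositive throughout it. By induction on the layers, all bounds are then exact. So CROWN certifies every stable query.

### 3.2 Probabilistic and Computational Tools

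Let $\bar\Phi$ be the standard Gaussian upper tail. We use four known facts.

- **Gaussian shifts** [Cohen et al., 2019]. If $\xi\sim\mathcal N(0,\tau^2I)$, $\Pr[\xi\in E]\le\bar\Phi(t)$ and $\|s\|_2\le v\tau$, then $\Pr[\xi+s\in E]\le\bar\Phi(t-v)$.
- **Uniform convergence** [Li et al., 2001]. For a class of sets of VC dimension $V$, a sample of size $O((V+\lambda)/\theta^2)$ estimates all their probabilities within $\theta$, except with probability $2^{-\lambda}$.
- **VC dimension** [Goldberg and Jerrum, 1995]. A class with $k$ real parameters and a membership test of $t$ arithmetic operations and comparisons has VC dimension $O(kt)$.
- **Isolation** [Valiant and Vazirani, 1986]. One can efficiently sample at most $O(n)$ affine equations over $\mathbb F_2$ so that, for every nonempty $S\subseteq\{0,1\}^n$, exactly one element of $S$ satisfies them with probability $\Omega(1/n)$.

The randomized Exponential Time Hypothesis (ETH) implies that 3SAT on $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$.

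Write $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. On Boolean inputs, an integer threshold gate $\mathbb I[\langle a,b\rangle\ge t]$ equals $\operatorname{clip}(\langle a,b\rangle-t+1)$. Threshold circuits thus become ReLU networks of proportional depth. Their gate values lie in $[0,1]$ on all real inputs.

## 4 Problem Formulation

**System Setup.** A model owner holds $f$ and a data owner holds $x$. The architecture, the norm and the radius $\epsilon$ are public. A *service* is a randomized algorithm $\mathsf S(f,x)$ returning a label $g(x)$ and a flag, *robust* or *unknown*. Its coins may be secret and may be reused across queries. It keeps no other memory.

**Threat Model.** The service runs inside a secure computation, so the data owner sees only its answers. The data owner follows the protocol but chooses the queries.

**Design Goals.** Certificates must be valid for the served classifier, and the service must succeed wherever CROWN does.

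**Definition 1 (Loss).** A service has *loss $\Lambda$ and error $\delta$* if the following hold for every $f$.

- *Soundness.* For every label $y$ and all $\|x-x'\|_p\le\epsilon/\Lambda$,
$$\Pr[\mathsf S(f,x)=(y,\text{robust})]\le\Pr[g(x')=y]+\delta.$$
- *Utility.* If CROWN certifies $y$ at $(x,\epsilon)$, then $\mathsf S(f,x)=(y,\text{robust})$ with probability at least $1-\delta$.

**Security Definition.** Write $f\equiv f'$ if the networks have equal outputs on all of $\mathbb R^d$.

**Definition 2 (Privacy).** A service is *$\delta$-private* if $\mathsf S(f,x)$ and $\mathsf S(f',x)$ are within total variation distance $\delta$, for every $x$ and all $f\equiv f'$ of the same architecture.

This requirement is deliberately weak. It holds whenever one answer can be simulated within distance $\delta/2$ from the function. The simulator may use unlimited time, inference queries and exact verification queries.

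**Problem Statement.** We seek the smallest loss of a polynomial-time private service. Allowing $g\ne F$ is necessary, by the standard hardness argument.

**Proposition 4.1.** *Suppose a polynomial-time, $1/10$-private service with error $1/10$ always returns $g=F$ and has loss at most $2^{\mathrm{poly}(d)}$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The proof is in Appendix B.4.

## 5 Methodology

### 5.1 Overview

**Challenges.** Robustness on a Euclidean ball, taken alone, tolerates Gaussian noise of scale only about $\epsilon/\sqrt d$. The upper bound needs more from a CROWN certificate. For the lower bound, hiding a small adversarial region does not suffice, because a service that changes the classifier can erase it.

**Our Approach.** A CROWN certificate remains valid on a polytope with few facets, which tolerates much larger noise. For the lower bound, we give one function two representations. The first looks like the constant label $0$ to a service queried at $x$. The second looks like a large region of label $1$ to a service queried at a nearby point $x'$. Privacy forces the service to treat the two alike, which contradicts soundness.

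### 5.2 Linear Certificates

The *distortion* of $a\ne0$ is $c_p\|a\|_2/\|a\|_{p^*}$. The usual norm inequalities place it in $[1,d^{\Delta_p}]$.

An *$(M,\kappa)$-certificate* for $y$ at $x$ is a set $\mathcal A$ of at most $M$ vectors, each of distortion at most $\kappa$, such that $F(z)=y$ whenever
$$\langle a,z-x\rangle\le\epsilon\|a\|_{p^*}\qquad\text{for all }a\in\mathcal A.\tag{1}$$

**Lemma 5.1.** *If CROWN certifies $y$ at $(x,\epsilon)$, there is a $(2N+K,d^{\Delta_p})$-certificate whose vectors lie in the row space of $W^{(1)}$. For branch-and-bound on ReLU signs with $T$ nodes, each bounded by CROWN or $\beta$-CROWN [Wang et al., 2021], the same holds with $T(2N+K)$ vectors.*

### 5.3 The Private Service

**Algorithm 1.** The public parameters are $M$, $\kappa$, an integer $v\ge1$ and a sample size $n_s$.

*Setup, run once and independently of the weights.*

1. Put $u=\sqrt{(v+1)^2+2\ln(4M)}$ and $\tau=c_p\epsilon/(\kappa u)$.
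2. Choose a rational $\theta\in[\bar\Phi(v+1)/4,\ \bar\Phi(v+1)/3]$.
3. Draw $\xi_1,\dots,\xi_{n_s}\in\mathbb Q^d$ with i.i.d. coordinates, whose distribution function is uniformly within $\theta/(2^{N+2}d)$ of that of $\mathcal N(0,\tau^2)$.

*Query $x$.*

4. Compute the labels $F(x+\xi_i)$. Let $g(x)$ be the most frequent one, with ties broken by index.
5. Return $g(x)$. Flag it robust if at most $2\theta n_s$ labels differ from it.

Given a public bound on bit lengths, steps 4 and 5 form a fixed circuit of parallel inferences followed by a vote. Any general two-party protocol evaluates it securely.

### 5.4 Two Representations of One Function

For the lower bounds, rescale so that $\epsilon=1$. A scalar network $h$ stands for the binary classifier with outputs $(f_0,f_1)=(1/2,h)$.

**Lemma 5.2.** *Fix a rational $\gamma\in(0,\Delta_p]$. For all large $n$ there are a dimension $d$, a samplable distribution $\mathcal U$ on $\mathbb Q^d$, and efficiently computable shifts $s(w)$ for $w\in\{0,1\}^n$ with the following property. From a threshold circuit $\varphi$ on $n$ bits and a point $x$, one can build networks $\mathsf{Zero}$, $\mathsf{Bump}_x$, $\mathsf{Add}_{\varphi,x}$ and $\mathsf{Cut}_{\varphi,x}$ such that:*

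*(a) $\mathsf{Zero}\equiv0$, and $\mathsf{Bump}_x=1$ on the unit ball around $x$. The query $x$ is stable for both.*

*(b) If $\varphi$ has no solution, then $\mathsf{Add}_{\varphi,x}\equiv\mathsf{Zero}$ and $\mathsf{Cut}_{\varphi,x}\equiv\mathsf{Bump}_x$.*

*(c) If $w$ is the only solution of $\varphi$, then $\mathsf{Add}_{\varphi,x}\equiv\mathsf{Cut}_{\varphi,x+s(w)}$.*

*(d) $\|s(w)\|_p\le\frac12d^{\gamma-\Delta_p}$, and $\mathcal U+s(w)$ is within total variation distance $1/100$ of $\mathcal U$.*

*(e) $\mathcal U$ is supported within distance $d^{O(1)}$ of the origin. If $\varphi$ has at most one solution, all four networks vanish beyond distance $d^{O(1)}$ from $x$.*

*The four networks share an architecture that depends only on $n$ and the wiring of $\varphi$. The construction takes time polynomial in $d$ and the input length. One can take either*

- *$d=n^{O(1)}$; or*
- *$d=2^{O(n^{2/3})}$ and depth at most an absolute constant times $1+\operatorname{depth}(\varphi)$. This option uses random preprocessing that fails with probability $o(1)$.*

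Neither $\mathsf{Add}$ nor $\mathsf{Cut}$ is built with knowledge of $w$. The shift $s(w)$ encodes $w$ in a list-decodable code. Wherever a network needs $w$ to compute its output, it can decode $w$ from its own input.

## 6 Theoretical Analysis

**Privacy and Utility.** Appendix A proves Lemma 5.1 and the next two results.

**Theorem 6.1 (Private certification).** *Run Algorithm 1 with a suitable $n_s=e^{O(v^2)}(P^2+\lambda)$, and put $\Lambda=\kappa u/v$. With probability at least $1-2^{-\lambda}$ over the setup, the following hold simultaneously for all networks of the given architecture and all $x\in\mathbb R^d$.*

1. *If $x$ is flagged robust, then $g$ is constant on the $\ell_p$ ball of radius $\epsilon/\Lambda$ around $x$.*
2. *If $y$ has an $(M,\kappa)$-certificate at $x$, the answer is $(y,\text{robust})$.*

*For every setup, each answer is determined by $n_s$ label queries to $F$. In particular, for every fixed $\eta>0$ there is a polynomial-time, $0$-private service with error $2^{-\lambda}$ and loss $(1+\eta)d^{\Delta_p}$.*

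For Euclidean balls, privacy therefore costs an arbitrarily small fraction of the radius. For $\ell_\infty$, the cost depends on the first layer.

**Corollary 6.2 (Near-Gaussian first layers).** *Let $p=\infty$, let $G$ be a $d_1\times d$ standard Gaussian matrix, and let $t,\zeta\ge0$. Suppose $\omega=\zeta+(\sqrt{d_1}+t)/\sqrt d<\sqrt{2/\pi}$. With probability at least $1-2e^{-t^2/2}$ over $G$, Algorithm 1 achieves loss*
$$(1+\eta)\,\frac{1+\omega}{\sqrt{2/\pi}-\omega}$$
*on every network for which some multiple of $W^{(1)}$ is within operator distance $\zeta\sqrt d$ of $G$. All other parameters are arbitrary. Soundness and privacy still hold for all networks.*

**Impossibility.** Appendix B proves Lemma 5.2 and the next two theorems. Both need utility only on stable queries of binary classifiers.

**Theorem 6.3 (Optimality of the exponent).** *Let $0<\gamma\le\Delta_p$. Suppose a polynomial-time, $1/10$-private service has error $1/10$ and loss at most $d^{\Delta_p-\gamma}$ for all large $d$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

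*Moreover, there is an absolute constant $L_0$ such that, if the service has these properties only on networks of depth at most $L_0$, then 3SAT has a bounded-error algorithm running in time $2^{O(n^{2/3})}$.*

For $p=\infty$ the first statement has a converse. Non-robustness is in $\mathsf{NP}$: guess an activation pattern and a label, then solve a linear program. If $\mathsf{NP}\subseteq\mathsf{BPP}$, exact verification thus gives a private service of loss $1$. So **a private $\ell_\infty$ service with loss $d^{1/2-\gamma}$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.**

**Amount of Leakage.** In the setting of Halevi et al. [2001], leaking a single bit can restore good approximations. Here no small total budget suffices.

**Theorem 6.4 (Linear leakage).** *Assume an injective length-doubling pseudorandom generator exists. Let $0<\gamma\le\Delta_p$ and let $m=m(n)$ be a polynomial. There is a distribution over uniform bits $\beta\in\{0,1\}^m$, independent side information $Z$, and a network $f$ of size $\mathrm{poly}(n)$, with the following properties.*

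1. *$Z$ determines the architecture of $f$, its entire input–output function, and $m$ query points.*
2. *Take any polynomial-time service with error $1/10$ and loss at most $d^{\Delta_p-\gamma}$. For all large $n$, one fixed efficient rule applied to $Z$ and the $m$ answers guesses at least $0.6m$ bits of $\beta$ in expectation.*

*Consequently $I(\beta;\text{answers}\mid Z)\ge m/35$ bits.*

Each answer has four possible values, so this is within a constant factor of the largest possible leakage.

## 7 Conclusion

We determined the worst-case exponent of the radius lost by private certification, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. It is $0$ for $\ell_2$ and $1/2$ for $\ell_1$ and $\ell_\infty$. The obstruction lies in the answers, so a better two-party protocol cannot remove it. Structure in the first layer can.

Our results are asymptotic. The polynomial in Theorem 6.1 has degree $O(1/\eta)$, and smoothing may reduce accuracy on inputs that CROWN does not certify. Subpolynomial factors at the threshold remain open.

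# Appendix

## A Detailed Analysis of the Private Service

### A.1 Proof of Lemma 5.1

Negate lower bounds, so that every concretization maximizes an affine function $\langle a,z\rangle+c$. Let $\mathcal A$ collect the nonzero vectors $a$. There are at most $2N+K-1$ of them. Each lies in the row space of $W^{(1)}$, because backward substitution ends with multiplication by that matrix.

Let $z$ satisfy (1), possibly outside the ball. We show by induction that every pre-activation at $z$ lies in its computed interval. If this holds for the earlier layers, then all lines used for those layers are valid at $z$. So the affine bounds for the next layer hold at $z$. By (1), their concretizations hold too. Applied to the output margins, the same step gives $F(z)=y$.

For branch-and-bound, collect the vectors from all nodes. Follow the branch selected by the ReLU signs at $z$. At each node, the affine bounds, including any multiplier terms, hold at points that obey the splits and the previously computed intervals. The induction therefore applies along the branch. The leaf cannot have contradictory bounds, since they hold at $z$. Hence it proves positive margins at $z$. ∎

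### A.2 Proof of Theorem 6.1

**Sampling.** Consider the set $\{\xi:F(x+\xi)=y\}$. It is a disjoint union of at most $2^N$ convex sets, one per activation pattern. It therefore meets each line in at most $2^N$ intervals.

Replace the coordinates of the sampling distribution by exact Gaussians, one at a time. This changes the probability of the set by at most
$$d\cdot2^{N+1}\cdot\frac{\theta}{2^{N+2}d}=\frac\theta2.$$

As $f$, $x$ and $y$ vary, these sets have $O(P)$ real parameters and a membership test of $O(P)$ operations. Their VC dimension is $O(P^2)$. Since $1/\theta=e^{O(v^2)}$, the stated sample size gives the following event with probability at least $1-2^{-\lambda}$: every empirical label frequency is within $\theta$ of its Gaussian probability. Assume this event.

**Soundness.** Suppose the answer at $x$ is $(y,\text{robust})$. The Gaussian probability of a label other than $y$ is at most $3\theta\le\bar\Phi(v+1)$.

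If $\|x'-x\|_p\le\epsilon/\Lambda$, then $\|x'-x\|_2\le c_p\epsilon/\Lambda=v\tau$. At $x'$ that probability is thus at most $\bar\Phi(1)$. The empirical frequency is at most $\bar\Phi(1)+\theta<1/2$, so $g(x')=y$.

**Utility.** A Gaussian perturbation violates one inequality of (1) with probability
$$\bar\Phi\!\left(\frac{\epsilon\|a\|_{p^*}}{\tau\|a\|_2}\right)\le\bar\Phi(u).$$
The function $e^{t^2/2}\bar\Phi(t)$ is decreasing. Hence
$$M\bar\Phi(u)\le Me^{-(u^2-(v+1)^2)/2}\,\bar\Phi(v+1)=\tfrac14\bar\Phi(v+1)\le\theta.$$
At most a fraction $2\theta<1/2$ of the sampled labels differ from $y$. The answer is $(y,\text{robust})$.

**Parameters.** The algorithm uses $f$ only through its architecture and labels, which gives privacy. Take $M=2N+K$, $\kappa=d^{\Delta_p}$ and
$$v=\Big\lceil\max\big\{2/\eta,\ \sqrt{2\ln(4M)/\eta}\big\}\Big\rceil.$$
Then
$$(1+\eta)^2v^2-(v+1)^2=(\eta v-1)\big((2+\eta)v+1\big)\ge\eta v^2\ge2\ln(4M).$$
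So $u/v\le1+\eta$. For fixed $\eta$, the factor $e^{O(v^2)}$ is polynomial in $M$. Lemma 5.1 gives utility. ∎

### A.3 Proof of Corollary 6.2

Gordon's inequalities [1985] state that, over Euclidean unit vectors $y$,
$$\mathbb E\max_y\|G^\top y\|_2\le\sqrt d+\sqrt{d_1},\qquad \mathbb E\min_y\|G^\top y\|_1\ge\sqrt{2/\pi}\,d-\sqrt{dd_1}.$$
The maximum is $1$-Lipschitz in $G$ and the minimum is $\sqrt d$-Lipschitz. By Gaussian concentration, both bounds hold with respective slacks $t$ and $t\sqrt d$, except with probability $2e^{-t^2/2}$.

Let $W$ be the given multiple of $W^{(1)}$. Then $(W-G)^\top y$ has $\ell_2$ norm at most $\zeta\sqrt d$ and $\ell_1$ norm at most $\zeta d$. Therefore
$$\|W^\top y\|_2\le(1+\omega)\sqrt d,\qquad\|W^\top y\|_1\ge(\sqrt{2/\pi}-\omega)d.$$
Every nonzero vector in the row space has distortion at most $(1+\omega)/(\sqrt{2/\pi}-\omega)$. Apply Lemma 5.1 and Theorem 6.1 with this value of $\kappa$. ∎

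## B Detailed Analysis of the Lower Bounds

Decreasing $\gamma$ if necessary, we assume it is rational.

### B.1 Codes

**Lemma B.1.** *For all large $n$ there are a power of two $Q\ge n$, a length $k\le Q^{\gamma/5}$, a code $C:\{0,1\}^n\to[Q]^k$ and a decoder with the following property. Given the indicator vector of $\mathcal T\subseteq[Q]$ with $|\mathcal T|\le Q^{1-\gamma}$, the decoder outputs a list containing every $w$ such that $C(w)_i\in\mathcal T$ for at least $k/5$ positions $i$.*

*The encoder and decoder are threshold circuits constructible in time $Q^{O(1)}$. One can take either (i) $Q=n^{O(1)}$, or (ii) $Q=2^{O(n^{2/3})}$ and absolute constant depth. Construction (ii) is randomized and fails with probability $o(1)$.*

*Proof of (i).* We use the code of Parvaresh and Vardy [2005] and follow the analysis of Guruswami et al. [2009]. Put $m=\lceil5/\gamma\rceil$. Let $q$ be the least power of two with $q\ge(512nm)^{1/\gamma}$. Set
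$$Q=q^m,\qquad k=q,\qquad D=\lfloor q/(16nm)\rfloor.$$
Construct an irreducible $E\in\mathbb F_q[Y]$ of degree $n$ [Shoup, 1990]. View $w$ as a polynomial of degree less than $n$, and put $w_j=w^{D^j}\bmod E$. The symbol at position $y\in\mathbb F_q$ is $(w_0(y),\dots,w_{m-1}(y))$.

The decoder finds a nonzero $R(Y,Y_0,\dots,Y_{m-1})$ that vanishes on $\mathbb F_q\times\mathcal T$. It has degree less than $q/16$ in $Y$ and less than $D$ in each $Y_j$. Such a polynomial exists because its number of coefficients is
$$\frac{qD^m}{16}\ge\frac{qQ}{16(32nm)^m}>qQ^{1-\gamma}.$$
Divide $R$ by the largest power of $E$ that divides it. It still vanishes on $\mathbb F_q\times\mathcal T$, since $E$ has no root in $\mathbb F_q$.

Suppose at least $q/5$ symbols of $C(w)$ lie in $\mathcal T$. Then $R(Y,w_0(Y),\dots,w_{m-1}(Y))$ has at least $q/5$ roots. Its degree is less than $q/16+mnD\le q/8$, so it is zero.

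Hence $w$ is a root, in the field $\mathbb F_q[Y]/(E)$, of
$$R^*(X)=R(Y,X,X^D,\dots,X^{D^{m-1}})\bmod E.$$
Distinct monomials in the $Y_j$ give distinct powers of $X$, and $E\nmid R$. So $R^*$ is nonzero, of degree less than $Q$. In characteristic two its roots can be listed in deterministic polynomial time [Berlekamp, 1970]. Convert the encoder and this decoder to circuits.

*Proof of (ii).* We use a direct product and a next-symbol argument in the style of Trevisan [2001]. Pad the message to $n=b^3$ bits, with $\gamma b$ an integer. Put
$$q=2^b,\qquad Q=q^b,\qquad t=\lceil4b/\gamma\rceil,\qquad \ell=10bt.$$

Choose random functions $\chi_1,\dots,\chi_\ell:\mathbb F_Q\to[q]$. For $L\subseteq[q]$, let $\Gamma(L)$ be the set of $\alpha\in\mathbb F_Q$ with $\chi_l(\alpha)\in L$ for at least $t$ indices $l$. If $|L|\le q^{1-\gamma}$ and $b$ is large, each $\alpha$ belongs to $\Gamma(L)$ independently, with probability at most
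$$\binom\ell t q^{-\gamma t}\le(10eb\,2^{-\gamma b})^t\le Q^{-2}.$$
Take a union bound over $L$ and over $q$-element subsets of $\mathbb F_Q$. Except with probability $(2/Q)^q$, all such $L$ satisfy $|\Gamma(L)|<q$.

*Encoding.* View $w$ as a polynomial of degree less than $b$ over $\mathbb F_Q$. Fix $10b^2$ distinct points $\alpha_j$. The base word consists of the symbols $\chi_l(w(\alpha_j))$. The positions of $C(w)$ are all $b$-tuples of base positions, and its symbols are the corresponding tuples in $[q]^b=[Q]$. Thus $k=b^{O(b)}\le Q^{\gamma/5}$.

*Decoding.* For a prefix $\pi$ of a word in $[q]^b$, let $\mu(\pi)$ be the fraction of its completions that lie in $\mathcal T$. For a proper prefix, put
$$L_\pi=\{a\in[q]:\mu(\pi a)\ge q^\gamma\mu(\pi)>0\}.$$
The average of $\mu(\pi a)$ over $a$ is $\mu(\pi)$, so $|L_\pi|\le q^{1-\gamma}$.

Along any word of $\mathcal T$, the value $\mu$ goes from at most $q^{-\gamma b}$ to $1$. Some letter of that word therefore lies in the set $L_\pi$ of the preceding prefix.

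Suppose a fifth of the symbols of $C(w)$ lie in $\mathcal T$. Average over the index of that letter and then over the preceding base positions. This gives a prefix $\pi$ such that a fraction at least $1/(5b)$ of the base symbols lie in $L_\pi$. Points with $w(\alpha_j)\notin\Gamma(L_\pi)$ contribute at most $t/\ell=1/(10b)$ to this fraction. So at least $b$ of the $10b^2$ points satisfy $w(\alpha_j)\in\Gamma(L_\pi)$.

The decoder runs in parallel over all proper prefixes $\pi$, all sets of $b$ points, and all tuples of $b$ ranks in $[q]$. It selects the elements of $\Gamma(L_\pi)$ with those ranks and interpolates. This gives at most $Q^3$ candidates, among them $w$.

*Depth.* Membership in $L_\pi$ and $\Gamma(L_\pi)$, and the ranks, are computed by constantly many layers of threshold tests. Selection and table lookup have depth two. Evaluation and interpolation at fixed points are $\mathbb F_2$-linear, and parity has depth-two threshold circuits. Both circuits therefore have size $Q^{O(1)}$ and absolute constant depth. ∎

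### B.2 Embedding the Code

Put $d=kQ$ and $r=\frac12d^{\gamma-\Delta_p}\le\frac12$. Index coordinates by $[k]\times[Q]$. Let $e(w)\in\{0,1\}^d$ be the indicator of the pairs $(i,C(w)_i)$.

**Lemma B.2.** *There are efficiently computable invertible rational matrices $J,U$ such that, for all $z$ and $w$,*
$$\|Jz\|_\infty\le\|z\|_p,\qquad\|Ue(w)\|_p\le r,\qquad\|U^{-1}z\|_2^2\le64k^3d^{1-2\gamma}\|Jz\|_\infty^2.$$

*Proof.* Let $H$ be block diagonal with $k$ Hadamard blocks of order $Q$ and entries $\pm1$. Then $\|Hz\|_2^2=Q\|z\|_2^2$.

For $p>2$, take $J=I$ and $U=\rho H$, where $\rho$ is a power of two in $[\frac12rd^{-1/p},\,rd^{-1/p}]$. All entries of $He(w)$ are $\pm1$, so $\|Ue(w)\|_p\le r$. Since $\rho\ge\frac14d^{\gamma-1/2}$,
$$\|U^{-1}z\|_2^2=\frac{\|z\|_2^2}{\rho^2Q}\le16kd^{1-2\gamma}\|z\|_\infty^2.$$

For $p<2$, take $J=H/\nu$ and $U=\rho I$. Here $\nu\in[Q^{1-1/p},2Q^{1-1/p}]$ and $\rho\in[r/(2k),r/k]$ are powers of two. The first claim is Hölder's inequality. The second follows from $\|e(w)\|_p\le k$. For the third, multiply
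$$\|z\|_2^2\le k\nu^2\|Jz\|_\infty^2\le4kd^{2-2/p}\|Jz\|_\infty^2$$
by $\rho^{-2}\le16k^2d^{2/p-1-2\gamma}$. ∎

For $e,z\in\mathbb R^d$, define
$$\begin{aligned}
\operatorname{bump}(z)&=\sigma\Big(1-\sum_a\big[\sigma((Jz)_a-2)+\sigma(-(Jz)_a-2)\big]\Big),\\
\operatorname{score}_e(z)&=\frac1k\sum_a\min\{e_a,\operatorname{clip}((U^{-1}z)_a)\},\\
\Psi^+_e(z)&=\min\{\operatorname{bump}(z-Ue),\ \operatorname{clip}(3\operatorname{score}_e(z)-1)\},\\
\Psi^-_e(z)&=\operatorname{bump}(z)-\Psi^+_e(z+Ue).
\end{aligned}$$
Both $\Psi^\pm_e(z)$ take values in $[0,1]$. Both are computed by constant-depth ReLU networks with input $(e,z)$. The bump vanishes unless $\|Jz\|_\infty<3$.

**Lemma B.3.** *Let $n$ be large and $e=e(w)$. Fix a sign, suppose $\Psi^\pm_e(z)>0$, and put $y=\pm U^{-1}z$ with the same sign. For every $\vartheta\in[1/12,1/6]$, the decoder lists $w$ when given*
$$\mathcal T_\vartheta=\{a\in[Q]:y_{i,a}>\vartheta\text{ for some }i\}.$$

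*Proof.* We first show that
$$\|Jz\|_\infty\le4\qquad\text{and}\qquad\operatorname{score}_e(\pm z)>1/3.$$
For the plus sign, this follows from the definition and $\|JUe\|_\infty\le r\le1$.

For the minus sign, positivity forces $\operatorname{bump}(z)>0$ and $\operatorname{score}_e(z+Ue)<2/3$. The identity $\operatorname{clip}(t+1)+\operatorname{clip}(-t)=1$ gives $\operatorname{score}_e(z+Ue)+\operatorname{score}_e(-z)=1$. The claim follows.

If fewer than $k/5$ positions had $y_{i,C(w)_i}>1/6$, the score would be less than $\frac15+\frac45\cdot\frac16=\frac13$. So at least $k/5$ symbols of $C(w)$ lie in $\mathcal T_\vartheta$. By Lemma B.2 and $k\le Q^{\gamma/5}$,
$$|\mathcal T_\vartheta|\le144\|y\|_2^2\le2^{18}k^4Q^{1-2\gamma}\le Q^{1-\gamma}$$
for large $Q$. Lemma B.1 applies. ∎

### B.3 Building the Networks

A decoder needs Boolean inputs, while a ReLU network is continuous. The next lemma bridges this gap with exact equality on all of $\mathbb R^d$.

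**Lemma B.4.** *From $\varphi$ one can build ReLU networks $N^\pm_\varphi$ such that $N^\pm_\varphi\equiv0$ if $\varphi$ has no solution, and $N^\pm_\varphi\equiv\Psi^\pm_{e(w)}$ if $w$ is its only solution. Their size is polynomial in $d$ and $|\varphi|$. Their depth is linear in the depths of $\varphi$, the encoder and the decoder.*

*Proof.* Put $y=\pm U^{-1}z$. Divide $[1/12,1/6]$ into $10d$ intervals $[\vartheta_j,\vartheta_{j+1}]$ of length $1/(120d)$. For each $j$, compute the $d$ numbers
$$\operatorname{clip}\big(120d\,(y_a-\vartheta_j)\big).$$
Call $j$ *clean* if no coordinate of $y$ lies in $(\vartheta_j,\vartheta_{j+1})$. At least $9d$ indices are clean. For a clean $j$, these numbers are exactly the bits $\mathbb I[y_a>\vartheta_j]$.

Feed them to a copy of the following threshold circuit. It forms $\mathcal T_{\vartheta_j}$, runs the decoder, and tests each candidate $w'$ with $\varphi$. It outputs the bitwise OR of $(e(w'),1)$ over the candidates that pass. When $\varphi$ has at most one solution, a clean copy outputs either $(e(w),1)$ or zero. Every copy has outputs in $[0,1]$.

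Let $(\bar e,\bar c)$ be the average output of all $10d$ copies. Define
$$\hat e=\operatorname{clip}(10\bar e-1),\qquad\hat c=\operatorname{clip}(10\bar c-3),\qquad N^\pm_\varphi(z)=\min\{\hat c,\Psi^\pm_{\hat e}(z)\},$$
where clipping acts on each coordinate.

If $\varphi$ has no solution, then $\bar c\le0.1$ and the output is zero.

Otherwise let $\pi$ be the fraction of all copies that are clean and output $(e(w),1)$. Every coordinate of $(\bar e,\bar c)-\pi(e(w),1)$ lies in $[0,0.1]$. Thus $\hat c>0$ implies $\pi>0.2$, which implies $\hat e=e(w)$. In all cases, therefore,
$$N^\pm_\varphi(z)=\min\{\hat c,\Psi^\pm_{e(w)}(z)\}.$$
If $\Psi^\pm_{e(w)}(z)>0$, Lemma B.3 gives $\pi\ge0.9$ and hence $\hat c=1$. This proves the equality. ∎

*Proof of Lemma 5.2.* Put $s(w)=Ue(w)$. Let $\mathsf{Zero}$ have all weights and biases zero, and define
$$\begin{aligned}
\mathsf{Bump}_x(z)&=\operatorname{bump}(z-x),\\
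\mathsf{Add}_{\varphi,x}(z)&=N^+_\varphi(z-x),\\
\mathsf{Cut}_{\varphi,x}(z)&=\operatorname{bump}(z-x)-N^-_\varphi(z-x).
\end{aligned}$$
Carry nonnegative values through layers by $t=\sigma(t)$, and other values by $t=\sigma(t)-\sigma(-t)$. Add zero neurons to reach a common layered architecture.

(a) On the unit ball around $x$ we have $\|J(z-x)\|_\infty\le1$. So the first-layer neurons of the bump are inactive and all later neurons are constant. All neurons of $\mathsf{Zero}$ are constant.

(b) This is the first case of Lemma B.4.

(c) With $e=e(w)$, the definition of $\Psi^-$ gives
$$\mathsf{Cut}_{\varphi,x+Ue}(z)=\operatorname{bump}(z-x-Ue)-\Psi^-_e(z-x-Ue)=\Psi^+_e(z-x)=\mathsf{Add}_{\varphi,x}(z).$$

(d) The norm bound is in Lemma B.2. Let $\mathcal U$ be the law of $U\xi$, with $\xi$ uniform in $\{1,\dots,100k\}^d$. Adding $e(w)$ shifts $k$ coordinates of $\xi$ by one. Each shift changes the law by $1/(100k)$ in total variation.

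(e) Each network vanishes unless $\|J(z-x)\|_\infty\le4$. The entries of $J^{-1}$ and $U$ are bounded by $d^{O(1)}$.

The two parameter choices come from the two cases of Lemma B.1. ∎

### B.4 Proofs of Proposition 4.1 and Theorem 6.3

*Proof of Proposition 4.1.* Take a 3CNF formula on $d$ variables, and a rational $0<\rho\le1/(d\Lambda)$ of polynomial length. Put $b_i=\operatorname{clip}(z_i/\rho)$, and give a negated literal the value $1-b_i$. Define
$$h(z)=\sigma\Big(1-4\sum_i\min\{b_i,1-b_i\}-4\sum_{\text{clauses}}\sigma(1-\text{sum of the clause's literals})\Big).$$
If $h(z)>0$, every $b_i$ is within less than $1/4$ of a bit, and every clause has literal sum above $3/4$. Rounding then satisfies the formula.

So an unsatisfiable formula gives $h\equiv0$. By utility for the zero network and privacy, the answer at the origin is $(0,\text{robust})$ with probability at least $0.8$.

A satisfying assignment $w$ gives $h(\rho w)=1$, where $\|\rho w\|_p\le1/\Lambda$. Since $g=F$, soundness bounds the same probability by $0.1$. This decides 3SAT. ∎

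*Proof of Theorem 6.3.* Put $\delta=1/10$. For a circuit $\varphi$, define
$$\begin{aligned}
a(x)&=\Pr[\mathsf S(\mathsf{Add}_{\varphi,x},x)\ne(0,\text{robust})],\\
b(x)&=\Pr[\mathsf S(\mathsf{Cut}_{\varphi,x},x)\text{ has label }0],\\
V(\varphi)&=\mathbb E_{x\sim\mathcal U}[a(x)+b(x)].
\end{aligned}$$
We can estimate $V(\varphi)$ by sampling, without knowing a solution of $\varphi$.

Suppose $\varphi$ has no solution. By Lemma 5.2(a) and utility, $\mathsf{Zero}$ and $\mathsf{Bump}_x$ receive $(0,\text{robust})$ and $(1,\text{robust})$ at $x$, each with probability at least $1-\delta$. By (b) and privacy, $a(x)\le2\delta$ and $b(x)\le2\delta$. So $V(\varphi)\le0.4$.

Suppose $w$ is the only solution, and put $x'=x+s(w)$. By (d), $x'$ lies within the certified radius of $x$. Soundness, followed by privacy applied to (c), gives
$$1-a(x)\le\Pr[\mathsf S(\mathsf{Add}_{\varphi,x},x')\text{ has label }0]+\delta\le b(x')+2\delta.$$
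Average over $x\sim\mathcal U$ and use (d) again. This gives $V(\varphi)\ge1-2\delta-0.01=0.79$.

Given a 3CNF formula, form $\varphi$ by adding isolating affine equations. This introduces no variables, and $\varphi$ has a constant-depth threshold circuit. Repeat $O(n)$ times. Estimate each $V(\varphi)$ within $0.1$, with failure probability $2^{-n}$, and accept if some estimate exceeds $0.6$.

This decides satisfiability with bounded error in time polynomial in $d$. The first choice in Lemma 5.2 gives polynomial time. The second gives time $2^{O(n^{2/3})}$ and uses only networks of absolute constant depth. ∎

### B.5 Proof of Theorem 6.4

Let $G:\{0,1\}^n\to\{0,1\}^{2n}$ be the generator, and let $\varphi_y(w)$ test whether $G(w)=y$. By injectivity, $\varphi_y$ has at most one solution. Use Lemma 5.2 with $d=n^{O(1)}$.

**The distribution.** For each $j\in[m]$, independently draw a uniform type in $\{1,2,3\}$, a point $x\sim\mathcal U$, and a uniform bit $\beta_j$. For types 1 and 3, draw $y$ uniformly outside the range of $G$. For type 2, draw $w$ uniformly and put $y=G(w)$ and $x'=x+s(w)$. Choose a network $h_j$ and a query $x_j$ as follows.

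| Type | $h_j$ if $\beta_j=0$ | $h_j$ if $\beta_j=1$ | Query $x_j$ | Guess $\beta_j=0$ exactly when |
|---|---|---|---|---|
| 1 | $\mathsf{Zero}$ | $\mathsf{Add}_{\varphi_y,x}$ | $x$ | the answer is $(0,\text{robust})$ |
| 2 | $\mathsf{Add}_{\varphi_y,x}$ | $\mathsf{Cut}_{\varphi_y,x'}$ | $x'$ | the label is $0$ |
| 3 | $\mathsf{Cut}_{\varphi_y,x}$ | $\mathsf{Bump}_x$ | $x$ | the label is $0$ |

Let $Z$ contain all random choices except $\beta$. In each row the two networks compute the same function.

**Combining the networks.** Add one input coordinate $z_0$. By Lemma 5.2(e), there is a fixed $B=d^{O(1)}$ such that all unit balls around the queries lie in $[-B,B]^d$ and every $h_j$ vanishes at $-B\mathbf 1$. Define
$$\begin{aligned}
\operatorname{far}_j(z_0)&=\sigma(z_0-4j-1)+\sigma(4j-1-z_0),\\
z^{(j)}_a&=\sigma\big(\sigma(z_a+B)-B\operatorname{far}_j(z_0)\big)-B,\\
h(z_0,z)&=\sum_jh_j(z^{(j)}).
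\end{aligned}$$
The function $h$ is determined by $Z$. The $j$th query is $(4j,x_j)$.

On the unit ball around that query, $\operatorname{far}_j=0$ and $\operatorname{far}_i\ge2$ for $i\ne j$. Hence $z^{(j)}=z$ and $z^{(i)}=-B\mathbf1$, so $h=h_j$ there. No neuron outside $h_j$ changes sign on this ball. The query is therefore stable when $h_j$ is $\mathsf{Zero}$ or $\mathsf{Bump}$.

In dimension $d+1$, the service's certified radius is at least $(d+1)^{\gamma-\Delta_p}\ge r$. It still covers every shift $s(w)$.

**Success probability.** Choose $j$ uniformly. Let $\pi_{t,b}$ be the probability of guessing $0$, given type $t$ and $\beta_j=b$. With $\delta=1/10$, utility gives
$$\pi_{1,0}\ge1-\delta,\qquad\pi_{3,1}\le\delta.$$

A uniform string outside the range of $G$ is within distance $2^{-n}$ of uniform. So all other components can be sampled efficiently, up to negligible error. Since the service runs in polynomial time, switching the $j$th string $y$ between a non-image and a random image changes its answer probabilities negligibly. This requires the point used to build and query $h_j$ to be independent of $y$.

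Start from type 1 with bit $1$, switch $y$ to an image, and apply soundness between $x$ and $x'$. This gives
$$\pi_{1,1}\le\pi_{2,0}+\delta+o(1).$$

In type 2 with bit $1$, the network and the query depend only on $(y,x')$. By Lemma 5.2(d), replacing $x'$ by an independent sample from $\mathcal U$ costs at most $0.01$. Then switch $y$ to a non-image. This gives
$$\pi_{2,1}\le\pi_{3,0}+0.01+o(1).$$

The guess is therefore correct with probability
$$\frac12+\frac16\sum_{t=1}^3(\pi_{t,0}-\pi_{t,1})\ge\frac12+\frac{1-3\delta-0.01-o(1)}6\ge0.6$$
for large $n$.

Finally, the bits $\beta_j$ are independent and uniform given $Z$. Fano's inequality and concavity of the binary entropy $H_2$ give
$$I(\beta;\text{answers}\mid Z)\ge\sum_jI(\beta_j;\text{answers}\mid Z)\ge m\,(1-H_2(0.4))\ge m/35.\qquad∎$$
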